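\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\favg}{f_{\mathrm{avg}}}
\newcommand{\fdev}{f_{\mathrm{dev}}}

\title{Optimal generalization rates for \textit{in silico} screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A screening model is tested on compounds that it has chosen itself. Loukas, Kessel, Gligorijevic and Bonneau bounded the resulting risk for stable learners. Their bound adds a Wasserstein term to a term of order $n^{-1/2}$, and divides by the average selection weight $\rho$, which is small when predicted positives are rare. For ensembles that fit their $n$ training examples, we determine the worst-case risk under absolute and squared loss up to universal constants, jointly in sample size, stability, selectivity, batch size and confidence. For a $\beta$-stable learner, squared loss, batches of size $k$ and fixed confidence, its order is
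\[
\frac{\beta}{n}+\frac{1}{nk}+\frac{1}{k^2}\min\Big\{1,\frac{1+\beta}{n\rho}\Big\}.
\]
No Wasserstein term and no smoothness of the models is needed, and rarity stops affecting the rate once $k\ge1/\rho$. For arbitrary training error and any Lipschitz loss, we also bound the difference between the training and test screening risks, at a rate that is optimal at constant confidence.
\end{abstract}

\section{Introduction}

How many labeled compounds does it take before a model can be trusted on the candidates that it picks itself? In virtual screening, the predictions decide which compounds reach the laboratory. A model with a small overall error may therefore still fail, because its errors can lie among the few compounds that it favors.

Loukas et al.~\cite{loukas} formalized this question. They also proposed to judge a model by how well it predicts the average label of a selected batch. Their main theorem suggests that rare predicted positives harm generalization and that batches help. It does not say how large either effect is: it has no matching lower bound, and its penalty for rarity is the same at every batch size.

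We determine the size of both effects. Under the stability assumption of~\cite{loukas}, and without their Lipschitz assumption on the models, we prove upper and lower bounds that agree up to universal constants in every parameter. The bounds show that batching divides the cost of rarity by $k$ for the absolute loss and by $k^2$ for the squared loss. They also show that instability creates a floor that no batch size lowers.

Recent work has found the optimal bounds for uniformly stable algorithms~\cite{nn1,nn2,dew}. When those bounds are transferred to screening, the costs of instability, rarity and high confidence all multiply. We show that this threefold product never occurs, even for batches of one compound.

Finally, we consider models with nonzero training error. Loukas et al.\ argued that the batched screening error on the training set should be a good estimate of the test error. We prove a two-sided bound to this effect for every Lipschitz loss. All proofs are in the appendices.

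\section{Optimal generalization theory for screening}

We first treat the selection of single compounds, which isolates the effect of rarity.

\subsection{Setting and notation}

The training set $Z=(z_1,\dots,z_n)$, with $n\ge2$, consists of i.i.d.\ examples $z=(x,y)\in\mathbb X\times\{-1,1\}$ with law $p$. Its empirical measure is $p_Z$, and we write $\nu g=\int g\,d\nu$. A model is a measurable map $f:\mathbb X\to[-1,1]$. For a selectivity parameter $\alpha\in[1,\infty]$, its selection weight and average weight are
\[
w_f(x)=\frac{\alpha+f(x)}{\alpha+1}\in[0,1],\qquad \rho_f=p\,w_f .
\]
The value $\alpha=\infty$ gives the uniform policy $w_f\equiv1$. For $\alpha=1$ and $\pm1$-valued $f$, the number $\rho_f$ is the frequency of predicted positives.

Let $\nu^f$ be the probability measure proportional to $w_f\nu$, with $\nu^f=\nu$ if $\nu w_f=0$. The empirical screening risk for a loss $l$ is $s_1(f;p_Z)=\E_{z\sim p_Z^f}\,l(f(x),y)$. At test time the model screens a fresh library of $N\ge n$ compounds, and
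\[
s_1(f;p)=\E_{Z'\sim p^N}\,s_1(f;p_{Z'}).
\]
The proofs in~\cite{loukas} use $N=n$. We also allow $N=\infty$, meaning that the test compound is drawn from $p^f$. All our results hold for each such $N$. The letters $C$ and $c$ denote positive universal constants, and $t\ge1$ is a confidence parameter.

\subsection{Ingredients of the analysis}

\emph{Ingredient 1: Ensembles.} The learner returns a distribution $q_Z$ on a set $\mathcal F$ of models. A risk evaluated at $q_Z$ means its average over $f\sim q_Z$. As in~\cite{loukas}, we write such averages as sums over a countable $\mathcal F$. A model \emph{fits} $Z$ if $f(x_i)=y_i$ for all $i$. The ensemble fits $Z$ if every model in its support does. This is the realizable case. We ask for it only on the observed sample, not on every possible sample.

\emph{Ingredient 2: Stability.} Our only assumption on the learner is the one from~\cite{loukas}, without their restriction $\beta=o(\sqrt n)$.

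\begin{definition}
A learner is $\beta$-stable if $\sum_f|q_Z(f)-q_{Z'}(f)|\le\beta/n$ whenever $Z$ and $Z'$ differ in one example.
\end{definition}

\emph{Ingredient 3: Rarity.} For $\rho\in(0,1]$, let $Q_Z(\rho)=q_Z\{f:\rho_f<\rho\}$. This is zero when $\rho\le(\alpha-1)/(\alpha+1)$, and given $q_Z$ it depends only on the law of the unlabeled compounds. Loukas et al.\ use instead
\[
\favg=\E_{f\sim q_Z}\,pf,\qquad \fdev=\E_{f\sim q_Z,\,Z'\sim p^n}|p_{Z'}f-\favg| .
\]
To relate the two, let $\bar\rho=\E_{f\sim q_Z}\rho_f=(\alpha+\favg)/(\alpha+1)$ be positive. The Markov and Jensen inequalities give
\begin{equation}\label{eq:Q}
Q_Z(\bar\rho/2)\le\frac{2\,\E_{f\sim q_Z}(\bar\rho-\rho_f)_+}{\bar\rho}
=\frac{\E_{f\sim q_Z}|\bar\rho-\rho_f|}{\bar\rho}\le\frac{\fdev}{\alpha+\favg}.
\end{equation}

\subsection{Selection has an exact price}

Our realizable rates are built from one function. For $a\in[1,2]$ and $v\in(0,1]$, set
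\begin{equation}\label{eq:rate}
\R_a(v)=\min\left\{1,\ \Big(\frac{t}{nv}\Big)^a+\frac{\beta}{nv}+\frac{\beta t}{n\log(e+nv/t)}\right\}.
\end{equation}

\begin{theorem}\label{thm:one}
Let $0\le l(\hat y,y)\le|\hat y-y|/2$ and let the learner be $\beta$-stable. With probability at least $1-e^{-t}$, if $q_Z$ fits $Z$, then for all $\alpha\in[1,\infty]$ and $\rho\in(0,1]$,
\[
s_1(q_Z;p)\le C\big(\R_1(\rho)+Q_Z(\rho)\big).
\]
\end{theorem}

For $\mu$-Lipschitz models and a $\lambda$-Lipschitz loss with values in $[0,1]$, the realizable bound of~\cite{loukas} at fixed confidence is
\begin{equation}\label{eq:old}
\frac{(\alpha+1)\,\varepsilon+\frac12\fdev}{\alpha+\favg},
\qquad\text{where}\quad\varepsilon=\lambda\mu\,\mathcal W+O\Big(\frac{\lambda+\beta}{\sqrt n}\Big).
\end{equation}
Here $\mathcal W\ge0$ is a weighted expected Wasserstein distance between the empirical and true data distributions. By~\eqref{eq:Q}, Theorem~\ref{thm:one} replaces $\varepsilon$ by $(1+\beta)/n$, up to a constant factor in the bound.

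A stronger benchmark comes from Nguyen-Cung and Nguyen~\cite{nn2}. They bound the generalization gap of a uniformly $\gamma$-stable algorithm with loss in $[0,1]$ by $O(\gamma t+\sqrt{\sigma^2t/n}+t/n)$, where $\sigma^2$ is the variance of the fitted loss. This applies to the loss averaged over $q_Z$, with $\gamma=\beta/(2n)$. Suppose that $q_Z$ fits $Z$ and $Q_Z(\rho)=0$. Dividing their bound by $\rho$ gives the rate on the left below, whereas Theorem~\ref{thm:one} gives the rate on the right:
\[
\frac{t+\beta t}{n\rho}
\qquad\text{versus}\qquad
\frac{t+\beta}{n\rho}+\frac{\beta t}{n\log(e+n\rho/t)} .
\]
The two agree for constant $t$, but on the right the product $\beta t$ is not divided by $\rho$. For $\beta=t=1/\rho=n^{1/3}$, the left rate is vacuous and the right rate is $O(n^{-1/3})$.

\textbf{Practical implications.} A guarantee for single selected compounds requires $n\rho$ to be large compared with $\beta+t$. For a greedy policy, $n\rho$ is the expected number of predicted positives among $n$ fresh compounds.

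\section{How much does batching help?}

We now turn to batches, the setting of the main theorem of~\cite{loukas} and of ours.

\subsection{Batched screening}

Let $1\le k\le n$. The policy selects a $k$-subset $S$ of the library with probability $\pi_f(S)\propto\sum_{z\in S}w_f(x)$, or uniformly if all weights vanish. The empirical screening $k$-risk is
\[
s_k(f;p_Z)=\sum_{S\subset Z,\ |S|=k}\pi_f(S)\,
l\Big(\frac1k\sum_{z\in S}f(x),\ \frac1k\sum_{z\in S}y\Big),
\]
and $s_k(f;p)=\E_{Z'\sim p^N}s_k(f;p_{Z'})$. Under the uniform policy we write $r_k$ for $s_k$.

Theorem~2 of~\cite{loukas} bounds $s_k(q_Z;p)$ by~\eqref{eq:old} for a class of quadratic losses that includes the squared loss. The batch size enters that bound only through $\mathcal W$.

\subsection{Anatomy of a selected batch}

The policy $\pi_f$ is a classical survey sampling design, and the following description of it is due to Midzuno~\cite{midzuno}.

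\begin{property}\label{prop:anchor}
Draw one library element, the \emph{anchor}, with probability proportional to $w_f$ (uniformly if all weights vanish). Add $k-1$ \emph{companions}, drawn uniformly without replacement from the other elements. The resulting batch has law $\pi_f$.
\end{property}

Accordingly, for $N=\infty$ we define $s_k(f;p)$ by drawing the anchor from $p^f$ and the companions independently from $p$.

Selection thus acts on only one member of the batch. To quantify the consequence, we consider losses with
\begin{equation}\label{eq:loss}
0\le l(\hat y,y)\le\big|(\hat y-y)/2\big|^a\qquad\text{for a fixed }a\in[1,2].
\end{equation}
After rescaling, $a=1$ covers every nonnegative Lipschitz loss that vanishes on the diagonal, and $a=2$ covers the squared loss. Let $B_f=\{(x,y):f(x)\ne y\}$ and $\epsilon_f=p(B_f)$.

\begin{property}\label{prop:reduce}
Under~\eqref{eq:loss}, and reading the last minimum as $1$ if $\rho_f=0$,
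\[
s_k(f;p)\le4\epsilon_f^a+\frac{2}{k^a}\left(\min\{1,k\epsilon_f\}+\min\Big\{1,\frac{2\epsilon_f+4/n}{\rho_f}\Big\}\right).
\]
\end{property}

\subsection{The optimal rate for batched screening}

The right side of Property~\ref{prop:reduce} is nonlinear in $\epsilon_f$, so a sharp result requires more than a bound on the average error of the ensemble. Appendix~\ref{app:real} controls the ensemble averages of powers and truncations of $\epsilon_f$. This gives our main result.

\begin{theorem}\label{thm:main}
Let $l$ satisfy~\eqref{eq:loss} and let the learner be $\beta$-stable. With probability at least $1-e^{-t}$, if $q_Z$ fits $Z$, then for all $1\le k\le n$, $\alpha\in[1,\infty]$ and $\rho\in(0,1]$,
\[
s_k(q_Z;p)\le C\left(\R_a(1)+\frac{\R_1\big(\min\{\rho,1/k\}\big)+Q_Z(\rho)}{k^a}\right).
\]
\end{theorem}

For the absolute or squared loss and $k<n$, fitting $Z$ is equivalent to the condition $r_k(q_Z;p_Z)=0$ used in~\cite{loukas}. Indeed, if all sums of $k$ residuals vanish, the residuals are equal and hence zero.

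Since the theorem holds for all $\rho$ at once, we may take $\rho=\bar\rho/2$. For fixed $t$, inequality~\eqref{eq:Q} then gives
\begin{equation}\label{eq:new}
s_k(q_Z;p)=O\left(\frac\beta n+\frac1{nk^{a-1}}+\frac1{k^a}\min\Big\{1,\ \frac{(\alpha+1)(1+\beta)/n+\fdev}{\alpha+\favg}\Big\}\right).
\end{equation}
Besides the faster decay in $n$, this differs from~\eqref{eq:old} in two ways.

\textit{Batching removes the cost of rarity.} The denominator $\alpha+\favg$ and the deviation $\fdev$ now appear only in a term that is divided by $k^a$. If all models have $\rho_f\ge1/k$, the rate is the same as for the uniform policy.

\textit{Batching does not remove the cost of instability.} The term $\beta/n$ is independent of $k$. Section~\ref{sec:lower} shows that it cannot be reduced.

\textbf{Practical implications.} The theorem supports the use of batches for rare properties. Under the squared loss, raising $k$ from $1$ to $1/\rho$ lowers the worst-case risk from order $\min\{1,(1+\beta)/(n\rho)\}$ to order $(\rho+\beta)/n$. Part of this gain is dilution, because a linear policy enriches only the anchor. The values of $k$ and $\alpha$ may be chosen after training.

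\subsection{Models that do not fit the training data}

For arbitrary training error, we compare the two screening risks directly. Define
\[
\Delta(v)=\min\Big\{1,\ \sqrt{\frac{t}{nv}}+\frac{\beta t}{nv}\Big\}.
\]

\begin{theorem}\label{thm:gap}
Let $l$ be $\lambda$-Lipschitz on $[-1,1]^2$ for the Euclidean norm, and let the learner be $\beta$-stable. Fix $\alpha\in[1,\infty]$ and $\rho\in(0,1]$. With probability at least $1-e^{-t}$, for all $1\le k\le n$,
\[
\sum_fq_Z(f)\,\big|s_k(f;p)-s_k(f;p_Z)\big|
\le C\lambda\left(\Delta(1)+\frac{\Delta(\rho)+Q_Z(\rho)}{k}\right).
\]
\end{theorem}

The supplement of~\cite{loukas} treats this case by showing that $s_k(q_Z;p)$, for $N=n$, is at most the fraction in~\eqref{eq:old} with $r_k(q_Z;p)$ in place of $\varepsilon$. It then uses $r_k(q_Z;p)\le r_k(q_Z;p_Z)+\varepsilon$. Theorem~\ref{thm:gap} with $\alpha=\infty$ and $\rho=1$ lowers the last $\varepsilon$ to $O(\lambda/\sqrt n)$ at fixed confidence, throughout their range $\beta=o(\sqrt n)$. For finite $\alpha$ it also avoids dividing the training error by $\bar\rho$.

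\section{Validation by matching examples}\label{sec:lower}

We now show that the rates are attained.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $1\le k\le n$, $\beta\ge0$, $t\ge1$ and $\alpha\in[1,\infty)$. Let $\rho>0$ satisfy $\frac{\alpha-1}{\alpha+1}\le\rho\le\frac{\alpha}{\alpha+1}$, and let $l(\hat y,y)=|(\hat y-y)/2|^a$ with $a\in[1,2]$. Each statement below holds for some distribution on a finite domain and some $\beta$-stable learner whose models all have $\rho_f\ge\rho$.
\begin{enumerate}
\item[(i)] With probability at least $e^{-t}$, the ensemble fits $Z$ and
\[
s_k(q_Z;p)\ge c\Big(\R_a(1)+k^{-a}\,\R_1\big(\min\{\rho,1/k\}\big)\Big).
\]
\item[(ii)] If $a=t=1$, then with probability at least $c$,
\[
|s_k(q_Z;p)-s_k(q_Z;p_Z)|\ge c\big(\Delta(1)+\Delta(\rho)/k\big).
\]
\end{enumerate}
\end{theorem}

The range of $\rho$ runs from its smallest possible value to the value at which half of the compounds are predicted positive. Part~(i) uses one learner for each term of~\eqref{eq:rate}. The first ignores the data. The second memorizes a randomly chosen small region of the domain. The third overfits only when one region is much emptier than all the others.

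\section{Related work}

\textbf{Screening.} The closest work is~\cite{loukas}, from which we take the policies, the batched risk and the definition of stability. We know of no earlier lower bounds for this model.

\textbf{Algorithmic stability.} High-probability bounds under uniform stability go back to Bousquet and Elisseeff~\cite{be} and were sharpened in~\cite{fv,bkz}. Klochkov and Zhivotovskiy~\cite{kz} obtained the rate $(\gamma\log n+1/n)t$ at zero training error. Nguyen-Cung and Nguyen~\cite{nn1,nn2} removed the factor $\log n$ from these bounds. The stability term $\gamma t$ is sharp for general uniformly stable algorithms~\cite{dew,nn2}. Bassily et al.~\cite{bassily} showed that stability in total variation implies generalization in expectation for low-sensitivity statistics. For the uniform policy, the removal of the Wasserstein term therefore already follows from known results, as does the case $k=1$ of~\eqref{eq:new}. Our contribution is the sharp joint dependence on selection, batch size, stability and confidence.

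\textbf{Proof techniques.} Our upper bounds use the standard exchange of a training example with a fresh one~\cite{be}. We perform it inside moments and exponential moments, in the spirit of Chatterjee's method of exchangeable pairs~\cite{chatterjee}. Turning a unique extreme feature into a large error by means of a ramp is the idea behind Dewasurendra's lower bound~\cite{dew}. Our third learner is a version of it that fits the data and is stable in total variation. Its use of the margin over the runner-up is familiar from propose--test--release~\cite{dl}.

\textbf{Learning from label proportions.} Losses between batch averages also arise when a learner sees only the average label of each bag~\cite{yu,li}. There, the bags are not selected by the model being evaluated.

\section{Limitations}

The rates are worst-case over stable learners, and we have not optimized the constants. Smoothness of the models may give better bounds for particular problems. Stability in total variation is a strong assumption, especially together with exact fitting. Theorem~\ref{thm:gap} is shown to be optimal only at constant confidence, and we do not know whether its term $\beta t/(kn\rho)$ is necessary for large $t$. We assume binary labels and no distribution shift. Policies that take the $k$ highest-scoring compounds are not covered, since Property~\ref{prop:anchor} needs additive weights.

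\section{Conclusion}

We determined the worst-case screening risk of stable ensembles that fit their training data. Rarity acts through one compound per batch and stops affecting the rate once $k\ge1/\rho$, while instability leaves a floor at every batch size. Without exact fitting, the training screening risk estimates the test risk with a rarity penalty that decays as $1/k$.

\appendix

\section{Properties of selected batches}

\begin{proof}[Proof of Property~\ref{prop:anchor}]
Let the library have $N$ elements with weights $w_i$ and total weight $W>0$. The procedure outputs $S$ with probability $\sum_{i\in S}(w_i/W)\binom{N-1}{k-1}^{-1}$, which is proportional to $\sum_{i\in S}w_i$. If $W=0$, both laws are uniform.
\end{proof}

\begin{proof}[Proof of Property~\ref{prop:reduce}]
Let $N$ be finite. Order the library uniformly at random, independently of everything else. Take as companions the first $k-1$ elements other than the anchor. They lie among the first $k$ elements, of which $Y\sim\mathrm{Bin}(k,\epsilon_f)$ belong to $B_f$. Let $A$ indicate that the anchor belongs to $B_f$. Since $|f(x)-y|/2\le\one_{B_f}(z)$, the loss is at most
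\[
k^{-a}(A+Y)^a\le2k^{-a}(A+Y^a).
\]
With $Y'\sim\mathrm{Bin}(k-1,\epsilon_f)$, concavity and subadditivity of $u\mapsto u^{a-1}$ give
\[
\E Y^a=k\epsilon_f\,\E(1+Y')^{a-1}\le k\epsilon_f+(k\epsilon_f)^a\le\min\{1,k\epsilon_f\}+2(k\epsilon_f)^a .
\]
Suppose $\rho_f>0$. The total weight $W$ has mean $N\rho_f$ and variance at most $N\rho_f$. By Chebyshev's inequality,
\[
\E A\le\Prob(W<N\rho_f/2)+\frac{N\epsilon_f}{N\rho_f/2}\le\frac{4/n+2\epsilon_f}{\rho_f}.
\]
Together with $\E A\le1$, this proves the claim. For $N=\infty$, the number of companions in $B_f$ is stochastically dominated by $Y$, and $\E A\le\epsilon_f/\rho_f$, so the same bound holds.
\end{proof}

\section{Generalization for ensembles that fit the data}\label{app:real}

From now on $\gamma=\beta/(2n)$, which bounds the total variation distance between the ensembles of neighboring samples. For such samples and any $\psi:\mathcal F\to[0,M]$,
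\begin{equation}\label{eq:tv}
\Big|\sum_f\big(q_Z(f)-q_{Z'}(f)\big)\psi(f)\Big|\le\gamma M .
\end{equation}
Let $z'\sim p$ be independent of $Z$, and let $Z^i$ be $Z$ with $z_i$ replaced by $z'$. The pairs $(Z^i,z')$ and $(Z,z_i)$ have the same law. Norms $\|\cdot\|_s$ are $L^s$ norms over $Z$.

\subsection{A moment inequality}

Let $K_f(Z)$ be the number of indices $i$ with $z_i\in B_f$. We replace the indicator that $f$ fits $Z$ by the slowly varying upper bound $e^{-K_f(Z)/t}$.

\begin{lemma}\label{lem:moment}
Let $M,\kappa,D>0$ and $b\ge1$. Let $\phi_f$ be numbers, not depending on $Z$, with $0\le\phi_f\le\min\{M,\ \kappa\epsilon_f,\ (D\epsilon_f)^b\}$. Put
\[
V(Z)=\sum_fq_Z(f)\,\phi_f\,e^{-K_f(Z)/t},\qquad x=\|V\|_{t+1}.
\]
If $x>0$, then
\begin{equation}\label{eq:moment}
1\le\frac{\gamma\kappa}{x}+e^{1+t\gamma M/x}\,\frac{bDt}{n}\,x^{-1/b}.
\end{equation}
\end{lemma}

\begin{proof}
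Models with $\phi_f=0$ are omitted from all sums, so $\epsilon_f>0$ below. Since $K_f(Z)\ge K_f(Z^i)-1$, inequality~\eqref{eq:tv} gives $V(Z)\le e^{1/t}(V(Z^i)+\gamma M)$. Hence
\begin{equation}\label{eq:power}
V(Z)^t\le e\,\big(V(Z^i)+\gamma M\big)^t .
\end{equation}
Next write $\phi_f=(\phi_f/\epsilon_f)\,\E_{z'}\one_{B_f}(z')$. Applying~\eqref{eq:tv} for each value of $z'$ gives
\[
V(Z)\le\gamma\kappa+\E_{z'}\sum_fq_{Z^i}(f)\frac{\phi_f}{\epsilon_f}\one_{B_f}(z')\,e^{-(K_f(Z^i)-1)/t}.
\]
Multiply by $V(Z)^t$, use~\eqref{eq:power} in the second term, and take expectations. Then replace $(Z^i,z')$ by $(Z,z_i)$ and average over $i$. We obtain
\begin{equation}\label{eq:recursion}
\E V^{t+1}\le\gamma\kappa\,\E V^t+e\,\E\big[(V+\gamma M)^tU\big],
\qquad U=\sum_fq_Z(f)\frac{\phi_f}{\epsilon_f}\frac{K_f}{n}e^{-(K_f-1)/t}.
\end{equation}
We have $\phi_f/\epsilon_f\le D\phi_f^{1-1/b}$, $\ K_fe^{-K_f/(bt)}\le bt/e$ and $e^{1/t}\le e$. By Jensen's inequality,
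\[
U\le\frac{bDt}{n}\sum_fq_Z(f)\big(\phi_fe^{-K_f/t}\big)^{1-1/b}\le\frac{bDt}{n}V^{1-1/b},
\]
where $V^0$ means $1$. Thus $\|U\|_{t+1}\le(bDt/n)\,x^{1-1/b}$. H\"older's inequality in~\eqref{eq:recursion} now yields
\[
x^{t+1}\le\gamma\kappa x^t+e\,(x+\gamma M)^t\,\frac{bDt}{n}\,x^{1-1/b}.
\]
Divide by $x^{t+1}$ and use $(1+\gamma M/x)^t\le e^{t\gamma M/x}$.
\end{proof}

In the applications $\kappa$ is large when predicted positives are rare, while $M\le1$. Only $\gamma M$, and not $\gamma\kappa$, is multiplied by $t$ in~\eqref{eq:moment}. This is what separates rarity from confidence in the stability term.

\subsection{Powers and truncations of the error}

Define
\[
F_{a,v}(Z)=\sum_{f\text{ fits }Z}q_Z(f)\min\{1,\epsilon_f/v\}^a .
\]

\begin{lemma}\label{lem:F}
For $a\in[1,2]$ and $v\in(0,1]$, we have $\|F_{a,v}\|_{t+1}\le C\R_a(v)$.
\end{lemma}

\begin{proof}
Put $\tau=t/(nv)$. Since $F_{a,v}\le1$, the claim is immediate if $\tau>(16e)^{-8}$. Otherwise, split the numbers $\min\{1,\epsilon_f/v\}^a$ into two families $\phi_f$, supported on $\{\epsilon_f\le v\sqrt\tau\}$ and on its complement. Then $F_{a,v}$ is at most the sum of the two corresponding variables $V$.

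\emph{Small errors.} Lemma~\ref{lem:moment} applies with $M=\sqrt\tau$, $\kappa=D=1/v$ and $b=a$. If $x>\max\{2\gamma/v,\ t\gamma\sqrt\tau\}$, then~\eqref{eq:moment} gives $1/2\le2e^2\tau x^{-1/a}$. Therefore
\[
x\le\max\big\{2\gamma/v,\ t\gamma\sqrt\tau,\ (4e^2\tau)^a\big\}.
\]

\emph{Large errors.} Lemma~\ref{lem:moment} applies with $M=1$, $\kappa=1/v$, $D=1/(v\sqrt\tau)$ and $b=8$, so that $bDt/n=8\sqrt\tau$. If $x>\max\{2\gamma/v,\ \tau^2\}$, then~\eqref{eq:moment} gives
\[
e^{t\gamma/x}\ge\frac{\tau^{-1/4}}{16e}\ge\tau^{-1/8}.
\]
Therefore
\[
x\le\max\big\{2\gamma/v,\ \tau^2,\ 8t\gamma/\log(1/\tau)\big\}.
\]

Finally, $\tau^2\le\tau^a$, and both $\sqrt\tau$ and $1/\log(1/\tau)$ are at most $2/\log(e+1/\tau)$. Adding the two bounds and using $F_{a,v}\le1$ proves the lemma.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:one} and~\ref{thm:main}}

We first make Lemma~\ref{lem:F} uniform in $v$. Consider the grid $\{2^{-j}:0\le j\le\lceil\log_2t\rceil\}$. By Markov's inequality, a nonnegative variable exceeds $e^2$ times its $L^{t+1}$ norm with probability at most $e^{-2(t+1)}$. Hence, outside an event of probability at most $(t+2)e^{-2(t+1)}\le e^{-t}$,
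\[
F_{a,1}\le C\R_a(1)\qquad\text{and}\qquad F_{1,v'}\le C\R_1(v')\quad\text{for every grid point }v'.
\]
Write $\R_1(v)=\min\{1,G(v)/v\}$, where
\[
G(v)=\frac{t+\beta}{n}+\frac{\beta tv}{n\log(e+nv/t)} .
\]
For any $v\in(0,1]$, let $v'$ be the smallest grid point with $v'\ge v$. Either $v'\le2v$ or $v'\le1/t$, and in both cases $G(v')\le2G(v)$. Since $vF_{1,v}$ is nondecreasing in $v$, we get $vF_{1,v}\le v'F_{1,v'}\le2CG(v)$. After enlarging $C$, we therefore have $F_{1,v}\le C\R_1(v)$ for all $v$ on the same event. This event does not depend on $k$, $\alpha$ or $\rho$.

Now put $v=\min\{\rho,1/k\}$. If $\rho_f\ge\rho$, the bracket in Property~\ref{prop:reduce} is at most
\[
3\min\{1,\epsilon_f/v\}+4\min\{1,1/(nv)\}\le3\min\{1,\epsilon_f/v\}+4\R_1(v).
\]
If $\rho_f<\rho$, it is at most $2$. When $q_Z$ fits $Z$, averaging over $f$ gives
\[
s_k(q_Z;p)\le4F_{a,1}+2k^{-a}\big(3F_{1,v}+4\R_1(v)+2Q_Z(\rho)\big).
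\]
This proves Theorem~\ref{thm:main}. Theorem~\ref{thm:one} is the case $k=a=1$, because $\R_1(1)\le\R_1(\rho)$. \qed

\section{Generalization for arbitrary training error}

\subsection{A Bernstein inequality for stable ensembles}

\begin{lemma}\label{lem:bern}
For each $f$, let $g_f$ be a fixed function with values in $[0,1]$ and $pg_f\le v$. Fix a sign and put
\[
G_f=\pm(p_Z-p)g_f,\qquad X_f=\max\{G_f,0\},\qquad\Phi=\sum_fq_Z(f)X_f .
\]
Then $\E e^{\eta\Phi}\le4e^{5\eta^2v/n}$ for $0<\eta\le n/(4(\beta+1))$.
\end{lemma}

\begin{proof}
We give each model its own exponential weight. Define
\[
\Psi(\theta)=\sum_{f'}q_Z(f')\min\{X_{f'},\theta\},\qquad
\omega_f=e^{\eta\Psi(X_f)},\qquad T=\E\sum_fq_Z(f)X_f\omega_f .
\]
Then $1\le\omega_f\le\min\{e^{\eta X_f},e^{\eta\Phi}\}$. The function $\Psi$ is nondecreasing, with $\Psi(0)=0$, $\Psi(1)=\Phi$ and $\Psi'(\theta)=q_Z\{f:X_f>\theta\}$ almost everywhere. Hence
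\[
e^{\eta\Phi}-1=\eta\sum_fq_Z(f)\int_0^{X_f}e^{\eta\Psi(\theta)}\,d\theta\le\eta\sum_fq_Z(f)X_f\omega_f ,
\]
and so
\begin{equation}\label{eq:layer}
\E e^{\eta\Phi}\le1+\eta T .
\end{equation}

Let $h_f(Z)=q_Z(f)(\omega_f(Z)-1)$, which vanishes when $G_f\le0$. Put $\zeta_i=z_i$ for the plus sign and $\zeta_i=z'$ for the minus sign. Since $z_i$ is independent of $Z^i$, $z'$ is independent of $Z$, and $(Z^i,z')$ has the law of $(Z,z_i)$,
\begin{equation}\label{eq:stein}
T-\E\Phi=\E\sum_fG_fh_f=\frac1n\sum_{i=1}^n\E\sum_fg_f(\zeta_i)\big(h_f(Z)-h_f(Z^i)\big).
\end{equation}
Split the difference as
\[
h_f(Z)-h_f(Z^i)=q_Z(f)\big(\omega_f(Z)-\omega_f(Z^i)\big)+\big(q_Z(f)-q_{Z^i}(f)\big)\big(\omega_f(Z^i)-1\big).
\]
By~\eqref{eq:tv} and~\eqref{eq:layer}, the second part contributes at most $\gamma\,\E(e^{\eta\Phi}-1)\le\gamma\eta T$ to~\eqref{eq:stein}.

For the first part, compare $\Psi(X_f)$ at $Z$ and at $Z^i$. Replacing $q_Z$ by $q_{Z^i}$ changes it by at most $\gamma X_f(Z)$. Then replacing all the $X_{f'}(Z)$, including $X_f(Z)$, by their values at $Z^i$ changes it by at most $1/n$. Since $e^u-e^{u'}\le e^u(u-u')$,
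\[
\omega_f(Z)-\omega_f(Z^i)\le\eta\,\omega_f(Z)\big(\gamma X_f(Z)+1/n\big).
\]
Moreover, $\frac1n\sum_i\E[g_f(\zeta_i)\mid Z]$ equals $p_Zg_f$ for the plus sign and $pg_f$ for the minus sign. In both cases it is at most $\min\{1,v+X_f\}$. We use the bound $1$ on the term with $\gamma X_f$, and the bound $v+X_f$ on the term with $1/n$. This gives
\begin{equation}\label{eq:absorb}
T\le\E\Phi+\eta\Big(2\gamma+\frac1n\Big)T+\frac{\eta v}{n}\,\E\sum_fq_Z(f)\omega_f .
\end{equation}

We bound the three terms in turn, writing $s=\eta^2v/n$. The inequality $u\le e^u/4+1/2$ and~\eqref{eq:layer} give $\E\Phi\le T/4+3/(4\eta)$. The second term is at most $T/4$ by the assumption on $\eta$. For the third, distinguishing whether $X_f\ge4\eta v/n$ gives
\[
\frac{\eta v}{n}\,\omega_f\le\frac14X_f\omega_f+\frac{\eta v}{n}\,e^{4s}.
\]
Thus~\eqref{eq:absorb} implies $\eta T\le3+4se^{4s}$. By~\eqref{eq:layer}, $\E e^{\eta\Phi}\le4+4se^{4s}\le4e^{5s}$.
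\end{proof}

By convexity, the same bound holds for any fixed weighted average $\bar\Phi$ of such variables with a common $v$. Take $t'=t+\log8$ and $1/\eta=4(\beta+1)/n+\sqrt{5v/(nt')}$. Markov's inequality shows that, with probability at least $1-e^{-t}/2$,
\begin{equation}\label{eq:tail}
\bar\Phi\le\frac{t'}{\eta}+\frac{5\eta v}{n}\le\sqrt{\frac{20vt'}{n}}+\frac{4(\beta+1)t'}{n}.
\end{equation}

\subsection{Coupling training and test batches}

Put $u_f(z)=f(x)+2y\in[-3,3]$. Since the labels are binary, any two examples satisfy
\[
\big\|(f(x),y)-(f(\tilde x),\tilde y)\big\|_2\le\sqrt2\,|u_f(z)-u_f(\tilde z)| .
\]
The $1$-Wasserstein distance between the laws of $u_f$ under $\nu$ and $\nu'$ is
\[
d_f(\nu,\nu')=\int_{-3}^3\big|\nu\{u_f\le\theta\}-\nu'\{u_f\le\theta\}\big|\,d\theta\le6 .
\]
Let $s_k^\infty(f)$ denote the test risk for $N=\infty$.

\begin{lemma}\label{lem:couple}
For a $\lambda$-Lipschitz loss, every $f$, and every sample $Z$ of size $n\ge\max\{k,2\}$,
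\[
|s_k(f;p_Z)-s_k^\infty(f)|\le\sqrt2\,\lambda\Big(\frac1k\,d_f(p_Z^f,p^f)+d_f(p_Z,p)+\frac9{\sqrt n}\Big).
\]
\end{lemma}

\begin{proof}
Couple the anchor $z_I$ of $Z$ with $\tilde z\sim p^f$ so that $\E|u_f(z_I)-u_f(\tilde z)|=d_f(p_Z^f,p^f)$. Independently draw $\tilde Z\sim p^{n-1}$. Let $Z_{-I}$ be $Z$ without the anchor. Match $Z_{-I}$ to $\tilde Z$ in increasing order of $u_f$, and select $k-1$ matched pairs uniformly.

Given $(I,\tilde z,\tilde Z)$, the selected index set is uniform on each side. The selected elements of $Z_{-I}$ therefore have the law of the companions. Those of $\tilde Z$ are i.i.d.\ from $p$ and independent of $\tilde z$. The expected difference of $u_f$, in absolute value, within a selected pair is
\[
\E\,d_f(p_{Z_{-I}},p_{\tilde Z})\le\frac6n+d_f(p_Z,p)+\frac3{\sqrt{n-1}}\le d_f(p_Z,p)+\frac9{\sqrt n}.
\]
Here we used the triangle inequality and the fact that an indicator has variance at most $1/4$. Each pair has weight $1/k$ in the batch averages, so the Lipschitz property of $l$ completes the proof.
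\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

For $\rho_f>0$ and any set $A$, we have the identity
\[
\rho_f\big(p_Z^f(A)-p^f(A)\big)=(p_Z-p)(w_f\one_A)-p_Z^f(A)\,(p_Z-p)w_f ,
\]
which also holds when $p_Zw_f=0$. Consequently,
\begin{equation}\label{eq:ratio}
|p_Z^f(A)-p^f(A)|\le\frac{|(p_Z-p)(w_f\one_A)|+|(p_Z-p)w_f|}{\rho_f}.
\end{equation}

The sum $\sum_fq_Z(f)\,d_f(p_Z,p)$ equals $12\bar\Phi$, where $\bar\Phi$ averages over both signs and over $\theta\in[-3,3]$ the variables of Lemma~\ref{lem:bern} with $g_f=\one\{u_f\le\theta\}$ and $v=1$.

By~\eqref{eq:ratio}, the sum $\sum_{f:\rho_f\ge\rho}q_Z(f)\,d_f(p_Z^f,p^f)$ is at most $24/\rho$ times a similar average with $v=\rho$. Here $g_f=(\rho/\rho_f)w_f\one_A$ if $\rho_f\ge\rho$ and $g_f=0$ otherwise, with $A$ equal to $\{u_f\le\theta\}$ or to the whole domain.

Apply~\eqref{eq:tail} to both averages, and use $d_f\le6$ and $\min\{1,u\}\le\sqrt u$. With probability at least $1-e^{-t}$,
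\[
\sum_fq_Z(f)\,d_f(p_Z,p)\le C\Delta(1),\qquad
\sum_fq_Z(f)\,d_f(p_Z^f,p^f)\le C\Delta(\rho)+6Q_Z(\rho).
\]
Lemma~\ref{lem:couple} now proves the theorem for $N=\infty$.

For finite $N$, apply Lemma~\ref{lem:couple} to a fresh library and take expectations, with $f$ fixed. The functions $w_f$ and $w_f\one_A$ in~\eqref{eq:ratio} have variance at most $\rho_f$, so
\[
|s_k(f;p)-s_k^\infty(f)|\le C\lambda\Big(\frac1{\sqrt N}+\frac1k\min\Big\{1,\frac1{\sqrt{N\rho_f}}\Big\}\Big).
\]
Since $N\ge n$, the average of this bound over $q_Z$ is absorbed by the claimed rate. \qed

\section{Lower bounds}

\subsection{A family of screening problems}

Let $\rho_0=(\alpha-1)/(\alpha+1)$ and $u=(\rho-\rho_0)/(1-\rho_0)\in[0,1/2]$. A compound is a pair $x=(\sigma,\xi)$ with label $y=\sigma\in\{-1,1\}$. Here $\Prob(\sigma=1)=u$, and $\xi$ is independent of $\sigma$ with a law $\nu$ on a finite set. For a set $B$ of values of $\xi$, let $f_B(x)=1$ if $\sigma=1$ or $\xi\in B$, and let $f_B(x)=-1$ otherwise. For $f=f_B$,
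\[
\epsilon_f=(1-u)\nu(B)\ge\nu(B)/2,\qquad\rho\le\rho_f=\rho+(1-\rho_0)\epsilon_f\le\rho+\epsilon_f .
\]
If $B$ contains none of $\xi_1,\dots,\xi_n$, we say that $B$ \emph{avoids} the sample. In that case $f_B$ fits $Z$.

All errors of $f_B$ are false positives. Hence $s_k(f_B;p)=\E(Y/k)^a$, where $Y$ counts the errors in the selected batch. Each error has the maximal weight $1$, so it is the anchor with probability at least $1/N$. By Property~\ref{prop:anchor}, it enters the batch with probability at least $k/N$. Thus $\E Y\ge k\epsilon_f$. Counting only the anchor, and applying Jensen's inequality to the total weight of the other $N-1$ compounds, we also get
\[
\E Y\ge\frac{N\epsilon_f}{1+(N-1)\rho_f}\ge\frac{\epsilon_f}{1/n+\rho+\epsilon_f}.
\]
Both lower bounds on $\E Y$ hold for $N=\infty$ too, since then $\E Y=\epsilon_f/\rho_f+(k-1)\epsilon_f$. Using $\E Y^a\ge\max\{(\E Y)^a,\E Y\}$, we conclude that
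\begin{equation}\label{eq:lowred}
s_k(f_B;p)\ge\max\Big\{\epsilon_f^a,\ \frac{\min\{1,\epsilon_f/v_*\}}{3k^a}\Big\},
\qquad v_*=\min\big\{\max\{\rho,1/n\},\,1/k\big\}.
\end{equation}
Note that $\R_1(v_*)=\R_1(\min\{\rho,1/k\})$, because both sides equal $1$ when $\rho<1/n$.

\subsection{Three stable learners}

\begin{lemma}\label{lem:learners}
For all $v\in(0,1]$ and $b\in[1,2]$, there are a law $\nu$ and a $\beta$-stable learner returning sets $B$ with the following property. With probability at least $e^{-t}$, every set in the support of $q_Z$ avoids the sample, and
\[
\sum_Bq_Z(B)\min\{1,\nu(B)/v\}^b\ge c\,\R_b(v).
\]
\end{lemma}

\begin{proof}
It suffices to attain each of the three terms of~\eqref{eq:rate}, truncated at $1$, and to choose the learner for the largest.

\emph{First term.} Always return a fixed set with $\nu(B)=\min\{t/n,v\}/2\le1/2$. It avoids the sample with probability $(1-\nu(B))^n\ge e^{-2n\nu(B)}\ge e^{-t}$. The sum is at least $\frac14\min\{1,t/(nv)\}^b$.

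\emph{Second term.} Let $\nu$ be uniform on a table with $L=\lceil1/v\rceil$ rows and $2n$ columns. Let $B_j$ consist of the entries of row $j$ that do not occur in the sample. Then $\nu(B_j)\ge1/(2L)\ge v/4$. Give each $B_j$ probability $\min\{\gamma/2,1/L\}$, and give the remaining probability to $\emptyset$. Replacing one example changes at most two of the sets, so the ensemble moves by at most $\gamma$ in total variation. On every sample, the sum is at least $\frac1{16}\min\{1,\gamma/(2v)\}$.

\emph{Third term.} Put $\ell=\log(e+nv/t)$. If $t<8\ell$, the third term is at most $8$ times the second, so assume $t\ge8\ell$. Define
\[
m=\Big\lfloor\frac{t}{8\ell}\Big\rfloor\ge\frac{t}{16\ell},\qquad
P=\Prob\big(\mathrm{Bin}(n,v/2)<m\big),\qquad J=\lfloor1/P\rfloor\ge\frac1{2P}.
\]
Let $\xi$ consist of $J$ independent Bernoulli$(v/2)$ bits. Let $B_j$ be the set where bit $j$ equals $1$, and let $K_j$ count the training examples with $\xi\in B_j$. The $K_j$ are i.i.d.\ $\mathrm{Bin}(n,v/2)$. Define the margins
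\[
D_j=\Big(\min\big\{m,\ \min_{j'\ne j}K_{j'}\big\}-K_j\Big)_+ ,
\]
where an empty minimum is $+\infty$. At most one margin is positive. Give $B_j$ probability $\min\{1,\gamma D_j/2\}$, and give the remaining probability to $\emptyset$.

Replacing one example changes each margin by at most $2$. If at most one index has a positive margin across the two samples, the total variation distance is therefore at most $\gamma$. If two different indices do, both margins are at most $2$. The distance is then the larger of the two probabilities, which is again at most $\gamma$. So the learner is $\beta$-stable.

Let $A$ be the event that one count is $0$ and all the others are at least $m$. On $A$, every set in the support avoids the sample, and the sum is at least
\[
\frac14\min\Big\{1,\frac{\gamma m}{2}\Big\}\ge c\min\Big\{1,\frac{\beta t}{n\ell}\Big\}.
\]
It remains to bound $\Prob(A)$. Put $P_0=(1-v/2)^n$. Since $(1-P)^{J-1}\ge1/e$ when $P\le1/J$,
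\[
\Prob(A)=JP_0(1-P)^{J-1}\ge\frac{P_0}{2eP}.
\]
Using $\frac{v/2}{1-v/2}\le v$, $\ nv/m\le16\ell e^\ell$ and $16e\ell e^\ell\le e^{5\ell}$, we find
\[
\frac P{P_0}\le\sum_{j<m}\frac{(nv)^j}{j!}\le\big(e\max\{1,nv/m\}\big)^m\le e^{5\ell m}\le e^{5t/8}.
\]
As $t\ge8$, we conclude that $\Prob(A)\ge e^{-5t/8}/(2e)\ge e^{-t}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

For part~(i), apply Lemma~\ref{lem:learners} with $(b,v)=(a,1)$ if $\R_a(1)\ge k^{-a}\R_1(v_*)$, and with $(b,v)=(1,v_*)$ otherwise. The claim follows from~\eqref{eq:lowred} and $\epsilon_{f_B}\ge\nu(B)/2$.

For part~(ii), note that an ensemble that fits $Z$ has $s_k(q_Z;p_Z)=0$. Part~(i) with $a=t=1$ therefore gives, with probability at least $1/e$, a gap of at least
\[
c\Big(\min\Big\{1,\frac\beta n\Big\}+\frac1k\min\Big\{1,\frac{1+\beta}{n\rho}\Big\}\Big).
\]
It remains to attain the order $n^{-1/2}$, and the order $k^{-1}(n\rho)^{-1/2}$ when $n\rho\ge16$.

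For this we use a learner that always returns the same model $f$. On a set of compounds of probability $\theta\in\{1,\rho\}$, let $f=1$ and let the labels be fair coins. Elsewhere let $f=y=-1$. Then $\rho_f\ge\theta\ge\rho$.

Condition on the unlabeled training compounds, and suppose that $K\ge1$ of them are predicted positive. These have a common probability $\pi$ of entering the batch, so $s_k(f;p_Z)=\pi H/k$ with $H\sim\mathrm{Bin}(K,1/2)$. The variable $2H-K$ has second moment $K$ and fourth moment at most $3K^2$. By the Paley--Zygmund inequality and symmetry, each of the events $\pm(H-K/2)\ge\sqrt K/4$ has probability at least $3/32$. Since $s_k(f;p)$ is a constant, with conditional probability at least $3/32$,
\[
|s_k(f;p_Z)-s_k(f;p)|\ge\frac{\pi\sqrt K}{4k}.
\]

For $\theta=1$ we have $K=n$ and $\pi=k/n$, so the gap is at least $1/(4\sqrt n)$.

For $\theta=\rho$ we have $\pi\ge1/W$, where the total training weight $W$ has mean $n\rho_f\le n(\rho+\rho_0)\le2n\rho$. If $n\rho\ge16$, the Chebyshev and Markov inequalities show that $K\ge n\rho/2$ and $W\le8n\rho$ hold together with probability at least $1/2$. The gap is then at least $c/(k\sqrt{n\rho})$ with probability at least $3/64$. Choosing the example with the largest of the three lower bounds completes the proof. \qed

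\end{document}
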